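# Approximation Thresholds for Stackelberg Max Closure and Stackelberg Bipartite Vertex Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Stackelberg pricing game, a leader prices some vertices of a graph, and followers then buy optimal solutions to their own problems, breaking ties in the leader's favor. Jungnitsch, Peis, and Schröder proved that two such games are APX-hard and asked for better approximation algorithms. We determine the best polynomial-time approximation factor for both, assuming P ≠ NP. For Stackelberg max closure with unlimited supply and any fixed number $k\ge2$ of followers, it is exactly $H_k=1+\frac12+\dots+\frac1k$. For Stackelberg vertex cover in bipartite graphs with one follower, it is exactly $3/2$, which improves the factor 2 of Briest, Hoefer, and Krysta. We also treat max closure with $c$ copies of each priceable project, allocated by the leader. For fixed $k\ge c$, the best factor is $(1+o(1))(k/c+\ln c)$, where the error term vanishes as $c\to\infty$, uniformly in $k$. All three algorithms are strongly polynomial.

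**Keywords:** project selection • Stackelberg games • approximation algorithms • hardness of approximation

## 1. Introduction

A *closure* in a digraph is a set of vertices that no arc leaves. If vertices are projects and arcs point to prerequisites, a closure of maximum weight is a most profitable plan for a firm. One minimum cut computation finds it (Picard [15]).

Suppose that a supplier owns some of the prerequisites and sets their prices. Against one firm, the supplier can collect the entire value that these projects add. Against two firms that must be offered the same prices, maximizing revenue is APX-hard. Both results are due to Jungnitsch et al. [13], who end by asking whether the hard problems in their paper admit better approximation algorithms. We answer this question with matching upper and lower bounds for the two problems that they show to be APX-hard.

Throughout, a $\rho$-approximation algorithm, $\rho\ge1$, runs in polynomial time and earns at least $1/\rho$ times the optimal revenue. We write $H_k=\sum_{j=1}^k1/j$, $H_0=0$, and $p(S)=\sum_{r\in S}p(r)$.

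### 1.1. StackMaxClosure

An instance consists of a digraph $D=(V,A)$, a partition $V=R\cup B$ into priceable and fixed-price projects, weights $w:B\to\mathbb Q$, and a subgraph $D_i=(R_i\cup B_i,A_i)$ for each follower $i\in\{1,\dots,k\}$. As in [13], the sets $B_i$ are pairwise disjoint. Fixed-price projects of positive weight are *benefit projects*.

The leader announces prices $p:R\to\mathbb R_+$. Follower $i$ selects a closure $C$ of $D_i$ that maximizes
$$\operatorname{val}(C,p)=w(C\cap B)-p(C\cap R)$$
and pays $p(C\cap R)$ to the leader. In all our games, followers break ties in favor of the leader, who maximizes the sum of the payments.

### 1.2. Unlimited and Limited Supply

With *unlimited supply*, every follower may select any closure of its subgraph.

With *supply $c$*, where $1\le c\le k$, the leader also chooses *access sets* $X_i\subseteq R_i$ such that each project lies in at most $c$ of them. Follower $i$ is then restricted to closures $C$ with $C\cap R\subseteq X_i$. All copies of a project have the same price. The case $c=1$ is the limited supply model of [13].

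**Example 1.** Let there be one priceable project, and let follower $i$ have one benefit project, of weight $1/i$, that depends on it. The project is worth $H_k$ in total, but no price earns more than 1.

### 1.3. Connection to StackVC

In Stackelberg bipartite vertex cover (StackBipartiteVC), we are given a bipartite graph with sides $V^1,V^2$, a partition of its vertices into $R$ and $B$, and weights $w:B\to\mathbb Q_+$. The leader prices $R$, and the follower buys a vertex cover of minimum cost. No edge joins two priceable vertices, since otherwise the revenue is unbounded. If there are several followers, each must cover its own subset of the edges, and supply is unlimited.

The *one-sided* case $R\subseteq V^1$ is a closure game. To see this, direct all edges toward $V^1$, negate the weights in $V^1$, and give each follower its own copy of the fixed-price vertices. A cover $C$ then corresponds to the closure $(C\cap V^1)\cup(V^2\setminus C)$, whose value is $w(V^2)$ minus the cost of $C$.

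**Example 2.** Take a path on six vertices in which the second and fifth are priceable and the others have weight 1. Either priceable vertex alone saves the follower 2, and together they save 3. If both are sold, each costs at most 1. The optimal revenue is therefore 2.

### 1.4. Related Literature

Network pricing games originate with Labbé et al. [14]. For general followers and unlimited supply, Balcan et al. [4] and Briest et al. [5] obtain the factor $O(\log k+\log|R|)$ with a single price. For StackMaxClosure, pricing for the best single follower gives the factor $k$. Jungnitsch et al. [13] prove APX-hardness for two followers with unlimited supply. For supply 1, they solve the two-follower case, prove NP-hardness for three followers, and give a $k/2$-approximation. Chalermsook et al. [7] prove nearly logarithmic hardness for single-minded buyers, with a number of buyers that grows with the input.

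Briest et al. [5] solve one-sided StackBipartiteVC with one follower, and Baïou and Barahona [3] improve the running time. Taking the better of the two sides gives a 2-approximation in general [5], and the general problem is APX-hard [13]. Eickhoff et al. [11] solve it on paths. Scheder and Tantow [17] give pseudopolynomial algorithms for trees and for bipartite graphs of bounded treewidth, and they report 2 as the known approximation factor. The variant in which all priceable vertices must be sold is solvable in polynomial time [5], and even in strongly polynomial time [17].

We borrow several ideas. Cheung and Swamy [9] price items for single-minded buyers by solving the dual of a welfare linear program at reduced supplies. Elbassioni et al. [12] extend that method to general valuations, in a model where buyers must be able to afford their bundles but need not prefer them. We combine it with the lattice structure of optimal solutions (Topkis [20]). We also use the marginal vectors of Shapley [18] and the price scaling argument of Chawla et al. [8]. The first step of our reductions adapts the known connection between Label Cover and red-blue set cover (see Carr et al. [6]).

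### 1.5. Contribution

The table summarizes our results. The last column gives factors that are NP-hard to achieve, for every fixed $k$, $c$, and $\epsilon>0$ in the stated range.

| Problem | Algorithm | NP-hard factor |
|---|---|---|
| StackMaxClosure, unlimited supply, $k\ge2$ | $H_k$ (Theorem 1) | $H_k-\epsilon$ (Theorem 5) |
| StackBipartiteVC, one follower | $3/2$ (Theorem 3) | $3/2-\epsilon$ (Theorem 6) |
| StackMaxClosure, supply $2\le c\le k$ | $\frac{k+1}{c+1}+H_{c-1}$ (Theorem 2) | $(1-o(1))(\frac kc+\ln c)$ as $c\to\infty$ (Theorem 7) |
| StackBipartiteVC, $k\ge2$ | $1+\ln(2k)+\epsilon$ (Theorem 4) | $H_k-\epsilon$ (Theorem 5) |

The first two rows are exact thresholds. The algorithms in these rows compare their revenue with the total value of the priceable vertices to the followers. Examples 1 and 2 show that this comparison cannot be improved. The hardness results show that no other upper bound helps either: it is NP-hard to tell whether an instance behaves like these examples or allows the leader to collect almost the entire value.

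Section 2 contains the algorithms and Section 3 the reductions.

## 2. Efficient Algorithms

### 2.1. Structural Properties

Let $o_i$ be the maximum weight of a closure of $D_i$ that avoids $R$. The *valuation* of follower $i$ for a bundle $S\subseteq R$ is
$$f_i(S)=\max\{w(C\cap B)\mid C\text{ is a closure of }D_i,\ C\cap R\subseteq S\}-o_i .$$
It is monotone, and $f_i(\emptyset)=0$.

We may equivalently let follower $i$ buy an accessible bundle $S$ of maximum *utility* $f_i(S)-p(S)$. Indeed, if $C$ is an optimal closure, then $C\cap R$ is an optimal bundle. If $S$ is an optimal bundle and $C$ attains $f_i(S)$, then $C$ is an optimal closure and $p(C\cap R)=p(S)$. A follower who buys $S$ pays at most $f_i(S)$.

For $s\ge0$, define
$$U(p)=\sum_{i=1}^k\max_{S\subseteq R}\big(f_i(S)-p(S)\big),\qquad W(s)=\min_{p\ge0}\big(U(p)+s\,p(R)\big).\tag{1}$$

**Lemma 1.** *We have $W(0)=0$ and $W(k)=\sum_if_i(R)$. The revenue is at most $W(k)$ with unlimited supply and at most $W(c)$ with supply $c$.*

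**Proof.** The function $U$ is nonnegative and vanishes at high prices, so $W(0)=0$. If each project lies in at most $c$ of the bundles $S_1,\dots,S_k$, then $\sum_if_i(S_i)\le U(p)+c\,p(R)$ for all $p\ge0$. Hence $\sum_if_i(S_i)\le W(c)$, which gives both revenue bounds. Taking $S_i=R$ gives $\sum_if_i(R)\le W(k)\le U(0)=\sum_if_i(R)$. □

To compute $W(s)$, we use the linear program
$$\mathrm{LP}(s):\quad\max\ \sum_i\Big(\sum_{v\in B_i}w(v)x^i_v-o_i\Big)$$
over vectors $x^i\in[0,1]^{R_i\cup B_i}$, subject to $x^i_u\le x^i_v$ for $(u,v)\in A_i$ and the supply constraints $\sum_{i:\,r\in R_i}x^i_r\le s$ for $r\in R$.

For $0\le\theta<1$, the level set $C_i(\theta)=\{v\mid x^i_v>\theta\}$ is a closure, and $x^i$ is the average of the incidence vectors of these sets. Dualizing the supply constraints with multipliers $p$ therefore gives $U(p)+s\,p(R)$. By duality, $\mathrm{LP}(s)$ has value $W(s)$, and the minimizers in (1) are the $p$-parts of its optimal dual solutions.

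Tardos [19] solves a linear program with a number of arithmetic operations polynomial in the size of its constraint matrix alone. Our matrix has entries $0,\pm1$, so both programs are solvable in strongly polynomial time. For an integer $s\le k$, the same holds for finding a minimizer in (1) of smallest total price $p(R)$, because this adds one row with entries in $\{0,1,s\}$ to the dual.

**Lemma 2.** *Let $x$ be optimal for $\mathrm{LP}(s)$, and let $p$ be a minimizer in (1). Then every level set $C_i(\theta)$ is an optimal closure of $D_i$ at prices $p$, and $\sum_ix^i_r=s$ whenever $p(r)>0$.*

**Proof.** We have
$$W(s)=\sum_i\int_0^1\big(\operatorname{val}(C_i(\theta),p)-o_i\big)\,d\theta+\sum_rp(r)\sum_ix^i_r\le U(p)+s\,p(R)=W(s).$$
Equality holds term by term, and each level set occurs on an interval of positive length. □

**Lemma 3.** *With unlimited supply, a follower pays for every priceable project that belongs to at least one of its optimal closures.*

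**Proof.** Unions and intersections of closures are closures, and
$$\operatorname{val}(C\cup C',p)+\operatorname{val}(C\cap C',p)=\operatorname{val}(C,p)+\operatorname{val}(C',p).$$
So the union of all optimal closures is optimal, and the tie-breaking rule gives the claim. □

### 2.2. StackMaxClosure with Unlimited Supply

**Algorithm 1**

1. For $j=1,\dots,k$, compute a minimizer $p^j$ of $U(p)+(j-1)p(R)$ over $p\ge0$ that has the smallest total price among all minimizers.
2. Return a vector $p^j$ that maximizes $j\cdot p^j(R)$.

**Theorem 1.** *For StackMaxClosure with $k$ followers and unlimited supply, Algorithm 1 runs in strongly polynomial time and earns at least $\sum_if_i(R)/H_k$. In particular, it is an $H_k$-approximation algorithm.*

**Proof.** We claim that at prices $p^j$, every project $r$ with $p^j(r)>0$ lies in an optimal closure of at least $j$ followers. Lower its price by a sufficiently small $\delta>0$. A follower's optimal value increases by $\delta$ if $r$ lies in one of its optimal closures, and is unchanged otherwise. If the first case applied to at most $j-1$ followers, $U(p)+(j-1)p(R)$ would not increase. We would then have a minimizer of smaller total price, a contradiction.

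By Lemma 3, $p^j$ earns at least $j\,p^j(R)$. Moreover,
$$W(j)\le U(p^j)+j\,p^j(R)=W(j-1)+p^j(R).$$
Summing over $j$ and using Lemma 1 yields
$$\sum_if_i(R)=W(k)\le\sum_{j=1}^kp^j(R)\le H_k\cdot\max_j\,j\,p^j(R).\qquad\square$$

**Remark 1.** If every project belongs to at most $\Delta$ of the sets $R_i$, then $W(\Delta)=\sum_if_i(R)$, and the factor improves to $H_\Delta$. Also, $\sum_if_i(R)$ is the optimal revenue with follower-specific prices [13, Theorem 1]. Forbidding price discrimination thus costs the leader a factor of at most $H_\Delta$.

### 2.3. StackMaxClosure with Limited Supply

**Algorithm 2**

1. For $j=1,\dots,c$, let $s=\max\{\frac12,j-1\}$. Compute an optimal solution $x$ of $\mathrm{LP}(s)$ and a minimizer $p$ in (1). Form two candidates with prices $p$:
   - (a) Give every follower $i$ access to $C_i\big(\frac s{c+1}\big)\cap R$.
   - (b) Select the $c$ followers with the largest values $p(C_i(0)\cap R)$. Give each of them access to $C_i(0)\cap R$, and give the others no access.
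2. Return the best of the $2c$ candidates.

**Theorem 2.** *For StackMaxClosure with $k$ followers and supply $c\le k$, Algorithm 2 is a strongly polynomial approximation algorithm with factor*
$$\frac{k+1}{c+1}+H_{c-1}\le\frac kc+\ln c+1.$$

**Proof.** Let $\pi$ be the revenue obtained, and fix $j$. For $r\in R$, let $t_r$ count the followers with $x^i_r>s/(c+1)$, and let $n_r$ count those with $x^i_r>0$. The supply constraint gives $t_r\le c$, so both candidates are feasible. By Lemma 2, each follower pays for its entire access set. Hence
$$\sum_rt_r\,p(r)\le\pi,\qquad\sum_rn_r\,p(r)\le\frac kc\,\pi.\tag{2}$$

If $p(r)>0$, Lemma 2 gives $s\le t_r+(n_r-t_r)s/(c+1)$. With $\sigma_j=\max\{1,j-1\}$, this implies
$$1\le\frac{t_r}{\sigma_j}+\frac{n_r-t_r}{c+1}.$$
This is trivial if $j=1$ and $t_r\ge1$, and otherwise follows on dividing by $s$. Multiply by $p(r)$, sum over $r$, and apply (2), noting that $\sigma_j\le c$. We obtain
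$$p(R)\le\Big(\frac1{\sigma_j}-\frac1{c+1}+\frac k{c(c+1)}\Big)\pi.\tag{3}$$

Next, $W(j)-W(j-1)\le p(R)$. For $j\ge2$, this follows as in Theorem 1. For $j=1$, the optimal closures $C_i(1/2)$ avoid $R$, so $U(p)=0$ and $W(1)\le p(R)$. Summing (3) over $j$ gives
$$W(c)\le\Big(1+H_{c-1}+\frac{k-c}{c+1}\Big)\pi,$$
and Lemma 1 completes the proof. □

For $c=1$, the factor $k/2$ of [13] is slightly better than ours.

### 2.4. StackBipartiteVC

We start with one follower. Let $R^1=R\cap V^1$ and $R^2=R\cap V^2$. For $S\subseteq R^1$ and $T\subseteq R^2$, let $\tau(S,T)$ be the minimum of $w(C\cap B)$ over vertex covers $C$ with $C\cap R\subseteq S\cup T$. One minimum cut computation evaluates it. As in Section 2.1, the follower acts as a buyer with the monotone valuation $f(S,T)=\tau(\emptyset,\emptyset)-\tau(S,T)$.

**Lemma 4.** *For all $S,S'\subseteq R^1$ and $T,T'\subseteq R^2$,*
$$f(S,T)+f(S',T')\le f(S\cup S',T\cap T')+f(S\cap S',T\cup T').\tag{4}$$

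**Proof.** Let $C$ and $C'$ attain $\tau(S,T)$ and $\tau(S',T')$. Form one set from $C\cup C'$ on $V^1$ and $C\cap C'$ on $V^2$, and another with the sides exchanged. Both are covers: if one endpoint of an edge is outside $C\cup C'$, the other is in $C\cap C'$. Their incidence vectors have the same sum as those of $C$ and $C'$. This gives (4). □

In particular, $f$ is supermodular in each argument. Let $h$ be a monotone supermodular function on $\{r_1,\dots,r_n\}$ with $h(\emptyset)=0$. Its *marginal prices* are
$$p(r_l)=h(\{r_1,\dots,r_l\})-h(\{r_1,\dots,r_{l-1}\})\ge0.$$
They satisfy $h(S)\le p(S)$ for all $S$, with equality for the ground set [18]. To see this, add the elements of $S$ in order and bound each increment by supermodularity.

**Theorem 3.** *StackBipartiteVC with one follower has a strongly polynomial $3/2$-approximation algorithm.*

**Proof.** Put $a=f(R^1,\emptyset)$, $b=f(\emptyset,R^2)$, and $\omega=f(R^1,R^2)$. No pricing earns more than $\omega$. We construct three pricings, of which the first two correspond to the algorithm of [5].

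The first uses the marginal prices of $f(\cdot,\emptyset)$ on $R^1$ and the price $\omega+1$ on each vertex of $R^2$. No bundle has positive utility, and $(R^1,\emptyset)$ has utility zero. The revenue is $a$. The second pricing is symmetric and earns $b$.

The third uses the marginal prices of $f(\cdot,R^2)-b$ on $R^1$ and those of $f(R^1,\cdot)-a$ on $R^2$. Applying (4) with $(S',T')=(R^1,R^2)$ gives
$$f(S,T)\le f(S,R^2)+f(R^1,T)-\omega\le p(S)+p(T)+a+b-\omega.$$
Equality holds for $(S,T)=(R^1,R^2)$. Buying everything is therefore optimal, and the revenue is $(\omega-b)+(\omega-a)$.

The three revenues add up to $2\omega$, so the largest is at least $2\omega/3$. The algorithm needs $O(|R|)$ minimum cut computations. □

**Theorem 4.** *For every fixed $\epsilon>0$, StackBipartiteVC with $k$ followers and unlimited supply has a $(1+\ln(2k)+\epsilon)$-approximation algorithm.*

**Proof.** Define $U$ as in (1) from the followers' valuations $f_i$. We list candidate pricings and let $\pi$ be their best revenue.

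Give $R^2$ prohibitive prices. What remains is a one-sided game, hence a closure game. Round $j=1$ of Algorithm 1 yields prices $q$ on $R^1$ that earn at least $q(R^1)$ and satisfy $f_i(S,\emptyset)\le q(S)$ for all $i$ and $S$. Define $q$ on $R^2$ symmetrically. These two candidates give $q(R)\le2\pi$. By (4) with $S'=T'=\emptyset$, we have $f_i(S,T)\le q(S)+q(T)$, so $U(q)=0$.

Fix an integer $N\ge2$. The other candidates are $\lambda_lq$, where $\lambda_l=N/l$ and $l=N+1,\dots,2kN$. Put $\lambda_N=1$. Followers may keep their bundles when prices rise, so
$$U(\lambda_{l+1}q)-U(\lambda_lq)\le\Big(\frac{\lambda_l}{\lambda_{l+1}}-1\Big)\pi=\frac\pi l\qquad(N\le l<2kN).$$
For the same reason, $U(0)-U(q/(2k))\le q(R)/2\le\pi$. The optimal revenue is therefore at most
$$U(0)\le\Big(1+\sum_{l=N}^{2kN-1}\frac1l\Big)\pi\le\Big(1+\ln(2k)+\frac1N\Big)\pi.$$
Choose $N\ge1/\epsilon$. □

## 3. Complexity Results

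A Label Cover instance consists of a bipartite graph with edge set $E$, an alphabet $\Sigma$, and a map $\phi_e:\Sigma\to\Sigma$ for each edge $e=(x,y)$. A labeling of the vertices satisfies $e$ if $\phi_e$ maps the label of $x$ to that of $y$. We use two published results.

**Fact 1** (Arora and Safra [2], Arora et al. [1], Raz [16]). *For every $\delta>0$, there are an alphabet $\Sigma$ with $|\Sigma|\ge1/\delta$ and a polynomial-time reduction from SAT to Label Cover over $\Sigma$ with the following property. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a $\delta$-fraction of them.*

**Fact 2** (Dinur et al. [10]). *For every integer $c\ge2$ and every $\epsilon>0$, a polynomial-time reduction maps a SAT formula to a hypergraph with edges of size at most $c+1$ and vertex weights $\mu\ge0$ that sum to one. If the formula is satisfiable, some independent set (a vertex set containing no edge) has weight at least $1-1/c-\epsilon$. Otherwise, every independent set has weight at most $\epsilon$.*

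We speak of the *yes case* and the *no case* according to whether the formula is satisfiable. Fact 2 is needed only in Section 3.4.

### 3.1. The Main Gadget

We describe valuations by random sets, each given by an explicit list of its outcomes and their probabilities. The reductions themselves are deterministic.

**Lemma 5.** *For every fixed rational $\eta\in(0,1)$, one can construct from a SAT formula, in polynomial time, a set $J$ and random subsets $P\ne\emptyset$ and $P'$ of $J$ such that:*

- *In the yes case, there is a nonempty $Z\subseteq J$ with $\Pr[P'\cap Z\ne\emptyset]\le\eta$ and $\Pr[P\subseteq S]\le|S\cap Z|/|Z|$ for all $S\subseteq J$.*
- *In the no case, every $S\subseteq J$ with $\Pr[P'\subseteq S]\ge1/2$ satisfies $\Pr[P\subseteq S]\ge1-\eta$.*

**Proof.** Apply Fact 1 with $\delta=\eta^5/128$, and put $J=E\times\Sigma$. For $e=(x,y)$, we say that $(e,\sigma)$ *proposes* the label $\sigma$ for $x$ and the label $\phi_e(\sigma)$ for $y$.

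Let $P=\{e\}\times\Sigma$ for a uniformly random edge $e$. To define $P'$, choose a uniformly random edge, a uniformly random endpoint $z$ of it, and a uniformly random label. Take all elements of $J$ that propose this label for $z$. Let $P'$ be the union of $n=\lfloor\eta|\Sigma|\rfloor\ge\eta|\Sigma|/2$ independent sets of this kind.

For $Z\subseteq J$, let $\ell(z)$ be the number of distinct labels that elements of $Z$ propose for $z$. Let $\bar\ell$ be its expectation over a random endpoint of a random edge. Then
$$\Pr[P'\cap Z=\emptyset]=(1-\bar\ell/|\Sigma|)^n.\tag{5}$$

In the yes case, fix a labeling that satisfies all edges. For each $e=(x,y)$, put into $Z$ the element $(e,\sigma)$ in which $\sigma$ is the label of $x$. Then $\bar\ell=1$, so $P'$ meets $Z$ with probability at most $n/|\Sigma|\le\eta$. The set $P$ contains a uniformly random element of $Z$, which gives the second inequality.

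In the no case, suppose that $\Pr[P'\subseteq S]\ge1/2$, and let $Z=J\setminus S$. By (5), $n\bar\ell/|\Sigma|\le\ln2$, so $\bar\ell\le2/\eta$. By Markov's inequality, at most an $\eta/2$-fraction of the edges $(x,y)$ have $\ell(x)+\ell(y)>8/\eta^2$.

Assume that $\Pr[P\subseteq S]<1-\eta$. Then more than an $\eta/2$-fraction of the edges $e=(x,y)$ both have an element $(e,\sigma)$ in $Z$ and satisfy $\ell(x)+\ell(y)\le8/\eta^2$. Independently give each vertex a uniformly random proposed label, or any label if none is proposed. Each of these edges is satisfied with probability at least $\eta^4/64$. The expected fraction of satisfied edges exceeds $\delta$, a contradiction. □

The next lemma turns this pair of random sets into a hierarchy. In the yes case, there is a set $Z_l$ that levels $1,\dots,l$ need and later levels hardly need. In the no case, any bundle of some use to one level serves all earlier levels almost perfectly. From now on, $\epsilon\le1/4$ is the reciprocal of an integer.

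**Lemma 6.** *For fixed $m\ge1$ and $\epsilon$, one can construct from a SAT formula, in polynomial time, a set $I$ and nonempty random subsets $Q_1,\dots,Q_m$ of $I$ such that the functions $g_i(S)=\Pr[Q_i\subseteq S]$ have the following properties.*

*In the yes case, there are disjoint nonempty sets $Z_1,\dots,Z_m\subseteq I$ such that, for all $i$,*
$$g_i\big(I\setminus(Z_1\cup\dots\cup Z_{i-1})\big)\ge1-\epsilon,\tag{6}$$
$$g_i(S)\le|S\cap Z_l|/|Z_l|\quad\text{for all }S\subseteq I\text{ and }l\ge i.\tag{7}$$

*In the no case, for all $S\subseteq I$ and $i<j$,*
$$g_j(S)\ge\epsilon\ \Longrightarrow\ g_i(S)\ge1-\epsilon.\tag{8}$$

**Proof.** Put $N_i=(m/\epsilon^2)^i$ and $\eta=\epsilon/(mN_m)$. Take $m$ disjoint copies $(J_l,P_l,P'_l)$ of the construction in Lemma 5, and let $I=J_1\cup\dots\cup J_m$. Let $Q_i$ be the union of the following $mN_i$ independent samples:

- $N_i$ samples of $P'_l$ for each $l<i$;
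- $N_i$ samples of $P_l$ for each $l\ge i$.

The number of samples is constant, so there are polynomially many outcomes.

In the yes case, let $Z_l$ be the copy of $Z$ in $J_l$. By a union bound, $Q_i$ meets $Z_1\cup\dots\cup Z_{i-1}$ with probability at most $mN_i\eta\le\epsilon$. This is (6). For $l\ge i$, the set $Q_i$ contains a sample of $P_l$, which gives (7).

In the no case, let $g_j(S)\ge\epsilon$ and $i<j$. Say that a sample *fails* if it is not contained in $S$. Let $\alpha_l$ be the failure probability of one sample that $Q_j$ takes in $J_l$. Then $\epsilon\le(1-\alpha_l)^{N_j}\le1/(1+\alpha_lN_j)$, so
$$\alpha_l\le\frac1{\epsilon N_j}\le\frac\epsilon{mN_i}\le\frac12.$$
If $l<i$ or $l\ge j$, then $Q_i$ and $Q_j$ sample from the same distribution in $J_l$. If $i\le l<j$, then $Q_j$ samples $P'_l$ and $Q_i$ samples $P_l$, and by Lemma 5 a sample of $P_l$ fails with probability at most $\eta$. Hence each of the $mN_i$ samples of $Q_i$ fails with probability at most $\epsilon/(mN_i)$. A union bound gives (8). □

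### 3.2. StackMaxClosure with Unlimited Supply

For any nonempty random set $Q\subseteq R$ and any rational $\theta>0$, there is a closure follower with valuation $\theta\Pr[Q\subseteq S]$. For each outcome of $Q$, create a benefit project with arcs to the elements of that outcome, and give it $\theta$ times the outcome's probability as its weight.

**Lemma 7.** *Let $t\le m$, and consider followers $i=1,\dots,t$ with valuations $g_i/i$ on $R=I$.*

(a) *In the yes case, some prices that vanish outside $Z_1\cup\dots\cup Z_t$ earn at least $(1-2\sqrt\epsilon)H_t$ when all followers have full access.*

(b) *In the no case, fix any prices, access sets, and optimal bundles. If $T\subseteq I$ satisfies $g_j(T)\ge\epsilon$, then every follower $i<j$ pays at most $p(T)+\epsilon$. The total payment is at most $1+t\epsilon$.*

**Proof.** (a) Put $\gamma=\sqrt\epsilon$, $\theta_l=1/l$ for $l\le t$, and $\theta_{t+1}=0$. For each $l\le t$, spread a total price of $(1-\gamma)(\theta_l-\theta_{l+1})$ evenly over $Z_l$. By (7), every bundle satisfies
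$$p(S)\ge(1-\gamma)\theta_i\,g_i(S).$$
Its utility to follower $i$ is thus at most $\gamma\theta_ig_i(S)$. The bundle in (6) costs $(1-\gamma)\theta_i$ and has utility at least $(\gamma-\gamma^2)\theta_i$. So the chosen bundle has $g_i(S)\ge1-\gamma$, and its price is at least $(1-\gamma)^2\theta_i$. Now sum over $i$.

(b) Let $S_i$ be the bundle of follower $i<j$. By (8), $g_i(T)\ge1-\epsilon$, and so $g_i(S_i\cap T)\ge g_i(S_i)-\epsilon$. The follower could have bought $S_i\cap T$. Therefore
$$p(S_i)\le p(S_i\cap T)+\epsilon\le p(T)+\epsilon.$$

If every follower pays less than $\epsilon$, the bound on the total is clear. Otherwise, let $j$ be the last follower who pays at least $\epsilon$. Then $g_j(S_j)\ge\epsilon$ and $p(S_j)\le1/j$. Taking $T=S_j$ shows that each of the first $j$ followers pays at most $1/j+\epsilon$. The others pay less than $\epsilon$ each. □

**Theorem 5.** *For every fixed $k\ge2$, StackMaxClosure with $k$ followers and unlimited supply is NP-hard to approximate within any constant factor smaller than $H_k$. This holds even if all fixed-price projects are benefit projects. The same bound holds for one-sided StackBipartiteVC with $k$ followers.*

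**Proof.** Apply Lemma 7 with $t=m=k$. The optimal revenue is at least $(1-2\sqrt\epsilon)H_k$ in the yes case and at most $1+k\epsilon$ in the no case, and $\epsilon$ can be arbitrarily small. All arcs lead from benefit projects to priceable projects, so Section 1.3 identifies the instance with a one-sided vertex cover game. □

### 3.3. StackBipartiteVC with a Single Follower

The one-sided problem with one follower is solvable in polynomial time. A single priceable vertex on the other side makes it as hard to approximate as the general problem.

**Theorem 6.** *StackBipartiteVC with one follower is NP-hard to approximate within any constant factor smaller than $3/2$, even if one side contains only one priceable vertex.*

**Proof.** Apply Lemma 6 with $m=2$. Let $R^1=I$ and $R^2=\{y\}$, and add the following fixed-price vertices.

- For each outcome $Q$ of $Q_1$, add $a_Q\in V^2$ and $a'_Q\in V^1$, each of weight $\Pr[Q_1=Q]$. Join $a_Q$ to all of $Q$ and to $a'_Q$, and join $a'_Q$ to $y$.
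- For each outcome $Q$ of $Q_2$, add $b_Q\in V^2$ of weight $\Pr[Q_2=Q]$, joined to all of $Q$.
- Add $z\in V^1$ of weight 1, joined to $y$.

Suppose that $S\subseteq I$ is available. The vertex $b_Q$ is needed exactly when $Q\not\subseteq S$. Without $y$, a cover also needs $z$, all vertices $a'_Q$, and those $a_Q$ with $Q\not\subseteq S$. With $y$, it needs one vertex from each pair $\{a_Q,a'_Q\}$, and $a_Q$ suffices. Thus $\tau(\emptyset,\emptyset)=4$, and
$$f(S,\emptyset)=g_1(S)+g_2(S),\qquad f(S,\{y\})=2+g_2(S).$$

In the yes case, put $\gamma=\sqrt\epsilon$. Price each vertex of $Z_1$ at 4, price $y$ at 2, spread $1-\gamma$ evenly over $Z_2$, and set all other prices to zero. Since $f\le3$, the follower avoids $Z_1$. On bundles that avoid $Z_1$, (7) gives $g_1=0$, so $f(S,T)=g_2(S)+2|T|$. The follower therefore buys $y$.

By (7), $p(S)\ge(1-\gamma)g_2(S)$. By (6), the bundle $I\setminus Z_1$ has utility at least $\gamma-\gamma^2$. As in Lemma 7(a), the follower pays at least $(1-\gamma)^2$ for $S$. The revenue is at least $3-2\sqrt\epsilon$.

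In the no case, fix any prices. If $y$ is not sold, the revenue is at most 2. Otherwise, let the follower buy $(S,\{y\})$. Comparing this bundle with $(\emptyset,\{y\})$ and with $(S,\emptyset)$ gives
$$p(S)\le g_2(S),\qquad p(y)\le2-g_1(S).$$
By (8), $g_2(S)-g_1(S)\le\epsilon$. The revenue is at most $2+\epsilon$, and the ratio between the two cases tends to $3/2$ as $\epsilon\to0$. □

### 3.4. StackMaxClosure with Limited Supply

With limited supply, the leader must both allocate and price. We show that the two losses add up asymptotically, as they do in Theorem 2.

**Theorem 7.** *Consider StackMaxClosure with $k$ followers and supply $c$, for fixed $k\ge c\ge2$.*

(a) *It is NP-hard to approximate within any constant factor smaller than $\max\{H_c,\ k(c-1)/c^2\}$.*

(b) *For every $\beta>0$, there is a $c_0$, independent of $k$, such that for $c\ge c_0$ it is NP-hard to approximate within $(1-\beta)(k/c+\ln c)$.*

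**Proof.** The bound $H_c$ follows from Lemma 7 with $t=m=c$ and $k-c$ idle followers, because Lemma 7(b) allows arbitrary access sets.

For the other bounds, fix integers $0\le t<c$ and $d\ge1$. Call followers $1,\dots,t$ *major* and the remaining $k-t$ followers *minor*. From one SAT formula, construct both the gadget of Lemma 6 with $m=t+1$ and the hypergraph of Fact 2. Write every hyperedge as a tuple $(z_1,\dots,z_{c+1})$, repeating vertices if necessary.

*Construction.* There are three kinds of priceable projects.

- Let $\mathcal F$ be the family of all sets of $c-t$ minor followers, and let $n=|\mathcal F|$. For every $F\in\mathcal F$, create a copy $I^F$ of $I$.
- For every hyperedge $(z_1,\dots,z_{c+1})$ and every sequence $(b_1,\dots,b_{c+1})$ of distinct minor followers, create a *conflict project* and associate it with the pairs $(b_l,z_l)$. Let $\Gamma(b,z)$ be the set of conflict projects associated with $(b,z)$.
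- For every minor follower $b$, create a private project $r_b$.

Major follower $i$ and minor follower $b$ have the valuations
$$f_i(S)=\frac1{in}\sum_{F\in\mathcal F}g_i(S\cap I^F),\qquad f_b(S)=\frac1c\Pr\Big[\{r_b\}\cup\Gamma(b,z)\cup\bigcup_{F\ni b}Q^F_{t+1}\subseteq S\Big].$$
Here $z$ is drawn according to $\mu$, the set $Q_{t+1}$ is drawn once and independently of $z$, and $Q^F_{t+1}$ is its copy in $I^F$. Both valuations are realized by benefit projects as in Section 3.2. The construction has polynomial size because $k$ is fixed.

*Yes case.* Give the major followers access to all copies $I^F$. In each copy, use the prices of Lemma 7(a) divided by $n$.

Let $Y$ be an independent set with $\mu(Y)\ge1-1/c-\epsilon$. The access set $X_b$ of a minor follower consists of $r_b$, the sets $\Gamma(b,z)$ for $z\in Y$, and the copies of $I\setminus(Z_1\cup\dots\cup Z_t)$ in all $I^F$ with $b\in F$. A project in $I^F$ is offered to at most $t+|F|=c$ followers. A conflict project is offered to at most $c$ followers because its hyperedge is not contained in $Y$.

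Make conflict projects free, and set $p(r_b)=f_b(X_b)$. All other projects in $X_b$ are free, so $b$ pays this price. By (6), the revenue is at least
$$(1-2\sqrt\epsilon)H_t+\frac{k-t}c\Big(1-\frac1c-2\epsilon\Big).\tag{9}$$

*No case.* Fix any prices and feasible access sets. Let $S_b$ be the bundle of minor follower $b$, and put $Y_b=\{z\mid\Gamma(b,z)\subseteq S_b\}$. The vertices that lie in more than $c$ of the sets $Y_b$ form an independent set. Otherwise, for some hyperedge we could greedily choose distinct followers $b_l$ with $z_l\in Y_{b_l}$, and the corresponding conflict project would be sold $c+1$ times. Hence $\sum_b\mu(Y_b)\le c+k\epsilon$. Since $b$ pays at most $\mu(Y_b)/c$, the minor followers together pay at most $1+k\epsilon$.

For $t=0$, this bound and (9) prove part (a). Assume now that $t\ge1$.

The valuations of the major followers are additive over the copies $I^F$, so their bundles are optimal within each copy. By Lemma 7(b), they pay at most $(1+t\epsilon)/n$ in total per copy.

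Call a minor follower *active* if it pays at least $\epsilon$. If fewer than $d$ are active, the revenue is at most $1+t\epsilon+d/c+k\epsilon$.

Otherwise, fix $d$ active followers. If $F$ contains one of them, say $b$, then $g_{t+1}(S_b\cap I^F)\ge\epsilon$. By Lemma 7(b), each major follower pays at most $p(S_b\cap I^F)+\epsilon/n$ in that copy. The $d$ bundles cost at most $d/c$ together, so the major followers pay at most $t(d/c+\epsilon)$ over all such copies. The fraction of sets $F$ that avoid the $d$ followers is at most
$$\Big(1-\frac d{k-t}\Big)^{c-t}\le e^{-d(c-t)/k}.$$
Whether or not there are $d$ active followers, the revenue is therefore at most
$$1+\frac{td}c+e^{-d(c-t)/k}+3k\epsilon.\tag{10}$$

*Choice of parameters.* Put $\lambda=\ln c$. If $k\ge c\lambda^2$, then $k/c+\lambda\le(1+1/\lambda)k/c$, and part (b) follows from part (a) for large $c$.

If $k<c\lambda^2$, choose $t=\lfloor c/\lambda^4\rfloor$ and $d=\lceil\lambda^3\rceil$. For large $c$, we have $1\le t\le c/2$, and
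$$\frac{td}c\le\frac2\lambda,\qquad\frac{d(c-t)}k\ge\frac\lambda2,\qquad H_t\ge\lambda-4\ln\lambda,\qquad k-t\ge(1-\lambda^{-4})k.$$
Take $\epsilon\le1/(kc)$. As $c\to\infty$, (9) is at least $(1-o(1))(k/c+\ln c)$ and (10) is $1+o(1)$, uniformly in $k$. This proves part (b). □

## 4. Open Problems

We leave three questions open. First, for StackBipartiteVC with $k\ge2$ followers, Theorems 4 and 5 place the threshold between $H_k$ and $1+\ln(2k)$. What is its exact value? Second, our bounds for supply $c$ match only as $c$ grows. What is the exact threshold for small supplies, such as $c=2$? Third, Algorithm 1 relies on linear programming. Can the factor $H_k$ be reached with maximum flow computations alone?
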